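# A Projection and Contraction Method for Linear Programming without a Solvability Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

He's projection and contraction (PC) method for linear programming contracts to the solution set and needs no estimate of the matrix norm, provided that a solution exists. We remove this proviso. With a new step-size rule, the iterates satisfy He's contraction inequality with respect to the *nearest solvable program*, which the algorithm does not know. For every linear program, and every monotone linear variational inequality on a polyhedron, the distance to the solution set of the nearest solvable problem decreases Q-linearly from the first iteration. A restarted version reduces this distance to $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ matrix-vector multiplications, where $\kappa$ is the error-bound condition number of that problem and the dependence on $\kappa$ and the initial data inside the logarithm is suppressed. It requires neither $\kappa$ nor the matrix norm. We also show that the iterates of the original algorithm stay within a bounded distance of a half-line, but need not approach the solutions of the nearest solvable problem.

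## 1. Introduction

This paper studies the PC method of He [10] for linear programs that may be infeasible or unbounded. The method uses only simple projections and two matrix-vector multiplications per iteration. Its main convergence result [10, Theorem 3] says that each iteration lowers the squared distance to every primal-dual solution by a multiple of the squared residual. The theorem is void when there is no solution, and for that case He conjectured that the iterates diverge to infinity.

For solvable problems, the method was extended to monotone variational inequalities; see [11] and [4]. Applegate, Hinder, Lu and Lubin [2] showed that restarted primal-dual methods solve a solvable linear program in $O(\kappa\log(1/\varepsilon))$ iterations, where $\kappa$ is a condition number. They also showed that span-respecting methods cannot improve this order, even on unconstrained bilinear problems.

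For unsolvable programs, the closest results concern the primal-dual hybrid gradient method (PDHG) with fixed steps restricted by the matrix norm. They rest on the theory of nonexpansive maps, going back to Pazy [18]. Applegate, Díaz, Lu and Lubin [1] obtained infeasibility certificates at the rate $O(1/k)$, and at an eventually linear rate under nondegeneracy. Liu, Lu and Ge [15] proved that the PDHG basis stabilizes without nondegeneracy. Lu and Yang [17] obtained an accelerated linear rate for restarted Halpern PDHG, which holds after an identification phase. There are two other approaches. A homogeneous embedding [16] gives a solution or a certificate by solving a different, augmented problem. The augmented Lagrangian method converges globally linearly to the closest feasible quadratic program [5], but solves an optimization problem at each iteration.

We prove three results. They hold for all monotone linear variational inequalities on polyhedra, hence for all linear and convex quadratic programs.

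- With a new step-size rule, the contraction inequality holds whether or not the problem is solvable (Theorem 1). The search direction is He's and no norm estimate is used. Global Q-linear convergence to the solution set of the nearest solvable problem follows.
- With He's own rule, the iterates stay within a bounded distance of a half-line (Theorem 2). This is a quantitative form of his conjecture.
- A restarted version has global complexity of order $\kappa\log(1/\varepsilon)$, where $\kappa$ belongs to the nearest solvable problem (Theorem 3). There is no identification phase and no nondegeneracy assumption, and neither $\kappa$ nor the matrix norm is an input. To our knowledge, such a global bound was available only for solvable problems.

Theorems 1 and 3 extend to closed convex sets when a nearest solvable problem exists and, for Theorem 3, satisfies an error bound.

Section 2 introduces the nearest solvable problem. Section 3 states the algorithm, and Section 4 proves Theorems 1 and 2. Section 5 treats the restarted version. Section 6 gives an example that separates the two step-size rules, and Section 7 contains closing remarks.

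We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. The projection onto a closed convex set $\Omega$ is $P_\Omega$, and the normal cone at $u\in\Omega$ is $N_\Omega(u)$.

## 2. Theoretical Background

Consider the pair

$$\text{(P)}\ \ \min\{c^Tx : Ax=b,\ x\ge0\},\qquad \text{(D)}\ \ \max\{b^Ty : A^Ty\le c\},\tag{1}$$

and put

$$u=\begin{pmatrix}x\\y\end{pmatrix},\quad M=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix},\quad q=\begin{pmatrix}c\\-b\end{pmatrix},\quad \Omega=\{u:x\ge0\}.\tag{2}$$

With $F(u)=Mu+q$, the optimal pairs form the solution set $\Omega^*$ of

$$u\in\Omega,\qquad \langle F(u),v-u\rangle\ge0\quad\text{for all }v\in\Omega.\tag{3}$$

More generally, we let $\Omega$ be any nonempty closed convex set in a Euclidean space, and $M\ne0$ any matrix whose symmetric part $H=(M+M^T)/2$ is positive semidefinite. In case (2), $H=0$ and $\|M\|=\|A\|$. The residual and the search direction of [10] are

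$$e(u)=u-P_\Omega[u-F(u)],\qquad g(u)=F(u)+M^Te(u).\tag{4}$$

Let $T=F+N_\Omega$, and let $R$ be its range. Thus $\eta\in R$ exactly when (3) becomes solvable after $q$ is replaced by $q-\eta$. The operator $T$ is maximal monotone, so the closure of $R$ is convex and $I+\lambda T$ is onto for every $\lambda>0$ [20, Chapter 12]. Let $-w$ be the point of least norm in the closure of $R$. Then

$$\langle\eta+w,w\rangle\le0\qquad\text{for all }\eta\in R.\tag{5}$$

Define

$$T_w=T+w,\qquad S=\{z:0\in T_w(z)\},\qquad D(u)=\operatorname{dist}(u,S).$$

We call (3) with $q+w$ in place of $q$ the *nearest solvable problem*. Its solution set $S$ is closed and convex.

We assume throughout that $S\ne\emptyset$. **This is automatic when $\Omega$ is a polyhedron.** In that case the graph of $T$ is a finite union of polyhedra, and hence so are $R$ and $S$. Thus $R$ is closed and contains $-w$. Being convex, $R$ and $S$ are then polyhedra. Under our assumption, $\Omega^*\neq\emptyset$ if and only if $w=0$, and then $S=\Omega^*$.

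For linear programs, duality gives

$$R=\{c-A^Ty-s:s\ge0,\ y\text{ free}\}\times\{Ax-b:x\ge0\}.$$

Hence $w_x$ is the projection of $-c$ onto $\{x\ge0:Ax=0\}$, and $w_y$ is the projection of $b$ onto $\{y:A^Ty\le0\}$. In particular, $c^Tw_x=-\|w_x\|^2$ and $b^Tw_y=\|w_y\|^2$. So $w_y$ is a Farkas certificate whenever (P) is infeasible, and $w_x$ is one whenever (D) is infeasible. The nearest solvable program has the data $c+w_x$ and $b-w_y$.

The following facts are of a standard kind.

**Lemma 1.**

i) *The recession cone of $S$ is $K=\{a:\langle\zeta,a\rangle\le0\text{ for all }\zeta\in R+w\}$, and $w\in K$.*

ii) *If $\langle a,\cdot\rangle$ is bounded above on $R$, then $\langle a,\nu\rangle\le0$ for every normal vector $\nu$ of $\Omega$, the vector $a$ is a recession direction of $\Omega$, and $Ha=0$. This applies to $a=w$, so $M^Tw=-Mw$.*

iii) *The affine function $\ell(u)=-\langle F(u)+w,w\rangle$ has gradient $Mw$ and is nonnegative on $\Omega$.*

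iv) *For $u\in\Omega$, we have $e(u)=-w$ if and only if $u\in S$.*

*Proof.* i) Let $z\in S$. By maximality, $z+\lambda a\in S$ if and only if $\langle\zeta,v-z-\lambda a\rangle\ge0$ whenever $\zeta\in T_w(v)$. This holds for all $\lambda\ge0$ exactly when $a\in K$. By (5), $w\in K$.

ii) If $\nu\in N_\Omega(u)$, then $R$ contains $F(u)+\lambda\nu$ for all $\lambda\geq0$, so $\langle a,\nu\rangle\le0$. Since $\Omega$ is the intersection of its supporting half-spaces, $a$ is a recession direction. Then $\langle a,F(u+\lambda a)\rangle$ is bounded above for $\lambda\ge0$. This forces $\langle a,Ha\rangle=0$, and so $Ha=0$.

iii) This follows from ii), (5) and $F(\Omega)\subset R$.

iv) Put $\nu=-F(u)-w$. The two assertions say that $\nu\in N_\Omega(u+w)$ and that $\nu\in N_\Omega(u)$, respectively. Either one gives $\langle\nu,w\rangle\le0$ by ii), while $\langle\nu,w\rangle=\ell(u)\ge0$. Hence $\langle\nu,w\rangle=0$, and then the two inclusions are equivalent. ∎

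We use two classical error bounds. Hoffman [12] proved that the distance from a point to the solution set of a consistent system of linear equations and inequalities is at most a constant times the violation of the system. Robinson [19] proved the following. If the graph of $\Phi$ is a finite union of polyhedra and $\Phi^{-1}(0)\neq\emptyset$, then there are $c_0,\varepsilon_0>0$ with $\operatorname{dist}(v,\Phi^{-1}(0))\le c_0\|\zeta\|$ whenever $\zeta\in\Phi(v)$ and $\|\zeta\|\le\varepsilon_0$.

Let $\Omega$ be a polyhedron and fix $u^0\in\Omega$. Apply Robinson's bound to $e+w$ restricted to $\Omega$, and to $T_w$, and enlarge $c_0$ to $\max\{c_0,D(u^0)/\varepsilon_0\}$. This gives $\tau,\mu>0$ such that, for all $v\in\Omega$ with $D(v)\le D(u^0)$,

$$D(v)\le\tau\|e(v)+w\|,\qquad D(v)\le\mu\|\zeta\|\quad\text{for all }\zeta\in T_w(v).\tag{6}$$

## 3. The New Algorithm and Its Relation to Other Algorithms

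**PC Algorithm 1.**

Step 0. Choose $\gamma\in(0,2)$, $\theta\in(0,1)$ and $u^0\in\Omega$. Put $t_{-1}=1$ and $k=0$.

Step 1. Put $u=u^k$, $e=e(u)$ and $g=g(u)$. Choose a trial step $t\in[t_{k-1},1]$.

Step 2. Compute

$$u^+=P_\Omega[u-tg],\qquad f=u^+-u+te,\tag{7}$$

and, with the convention $0/0=0$,

$$\alpha_1=\frac{\|Mf\|}{\|f\|},\qquad \alpha_2=\frac{\|He\|^2}{\langle e,He\rangle}.\tag{8}$$

If the condition

$$t\le\frac{\gamma}{1+\alpha_1^2+2\alpha_2}\tag{9}$$

fails, replace $t$ by $\theta t$ and repeat Step 2.

Step 3. Put $t_k=t$ and $u^{k+1}=u^+$. Increase $k$ by one and return to Step 1.

Let $\Lambda=1+\|M\|^2$ if $H=0$, and $\Lambda=(1+\|M\|)^2$ otherwise. Since $\alpha_1\le\|M\|$ and $\alpha_2\le\|H\|\le\|M\|$, every $t\le\gamma/\Lambda$ is accepted. Therefore

$$t_k\ge t_{\min}:=\min\{1,\theta\gamma/\Lambda\}.\tag{10}$$

If the trial step is always $t_{k-1}$, the whole run has at most $\log t_{\min}/\log\theta$ rejections.

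For linear programs, $\alpha_2=0$ and $Mf=Mu^+-Mu-tM^Te$. An iteration then needs only the products $M^Te$ and $Mu^+$, as in [10], and each rejection costs one more. For general $M$ we also compute $Me$.

The algorithm of [10], in the form for general $M$ [11], uses the same update $u^+$ with

$$t_k=\gamma_k\rho_k,\qquad \rho_k=\frac{\|e(u^k)\|^2}{\|(I+M^T)e(u^k)\|^2},\qquad 0<\Delta_1\le\gamma_k\le\Delta_2<2.\tag{11}$$

We set $\rho_k=1$ if $e(u^k)=0$. He's theorem states that

$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-(2-\gamma_k)t_k\|e(u^k)\|^2\qquad(u^*\in\Omega^*).\tag{12}$$

For linear programs, $\rho_k=1/(1+\|Me\|^2/\|e\|^2)$. So (9) is He's formula evaluated at $f$ instead of $e$.

The reason for this change is the following. On an unsolvable problem, $e$ contains the persistent part $-w$, which can hide the action of $M$ on the true error $e+w$. In $f$, that part cancels against the drift $tw$ of the iterates. Backtracking on a local norm ratio is itself classical; see Khobotov [13].

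## 4. Convergence Results

Our main result is the following.

**Theorem 1.** *Assume $S\neq\emptyset$, as is always the case for polyhedral $\Omega$. For every $z\in S$ and $k\ge0$, the iterates of PC Algorithm 1 satisfy*

$$\|u^{k+1}-(z+t_kw)\|^2\le\|u^k-z\|^2-(2-\gamma)t_k\|e(u^k)+w\|^2,\tag{13}$$

*and $z+t_kw\in S$. Consequently,*

$$D(u^{k+1})^2\le D(u^k)^2-(2-\gamma)t_{\min}\|e(u^k)+w\|^2.\tag{14}$$

For solvable problems, (13) is inequality (12) with the new step. Comparison with a moving point is familiar for nonexpansive maps [18], [1]. The proof below does not use nonexpansiveness of the iteration.

*Proof.* We drop the index $k$ and write $\tilde u=u-e$ and $\xi=(u-u^+)/t$. The two projections give

$$p:=F(u)-e\in-N_\Omega(\tilde u),\qquad g=p+(I+M^T)e,\qquad \nu:=\xi-g\in N_\Omega(u^+).\tag{15}$$

*First step: the basic PC inequality* (compare [11], [4]). Let $\eta\in T(v)$. Expanding the product gives

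$$\langle g-F(v),\tilde u-v\rangle=\langle M(u-v)+M^Te,(u-v)-e\rangle=\langle u-v,H(u-v)\rangle-\langle e,He\rangle.$$

Moreover, the three numbers $\langle\nu,u^+-v\rangle$, $\langle p,u^+-\tilde u\rangle$ and $\langle F(v)-\eta,\tilde u-v\rangle$ are nonnegative. Hence, for every $t>0$,

$$\langle\xi,u^+-v\rangle\ge\langle\eta,\tilde u-v\rangle+\langle(I+M^T)e,u^+-\tilde u\rangle-\langle e,He\rangle.\tag{16}$$

*Second step: cancellation of the drift.* Let $0<t\le1$, and put

$$r=e+w,\qquad \delta=u^+-u-tw=-t(\xi+w)=f-tr.$$

Note that $f=u^+-(1-t)u-t\tilde u$. Lemma 1 and (15) give

$$-\langle r,w\rangle=\ell(u)+\langle p,w\rangle\ge\ell(u),\tag{17}$$

$$\langle\delta,w\rangle=t\big(\ell(u)-\langle e,Mw\rangle-\langle\nu,w\rangle\big)\ge t\,\ell(\tilde u)\ge0,\tag{18}$$

$$\langle Mw,f\rangle=\ell(u^+)-(1-t)\ell(u)-t\,\ell(\tilde u).\tag{19}$$

Since $t\le1$, it follows that

$$Z:=-(1-t)\langle r,w\rangle+\langle\delta,w\rangle+\langle Mw,f\rangle\ge\ell(u^+)\ge0.$$

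Let $\zeta\in T_w(v)$. Apply (16) with $\eta=\zeta-w$, and add $\langle w,u^+-v\rangle+\langle\delta,w\rangle$ to both sides. Using $u^+-\tilde u=f+(1-t)e$ and $M^Te=M^Tr+Mw$, we get

$$\begin{aligned}\langle\xi+w,u+\delta-v\rangle&\ge\langle\zeta,\tilde u-v\rangle+\langle r+M^Te,f+(1-t)e\rangle-\langle e,He\rangle+\langle\delta,w\rangle\\&=\langle\zeta,\tilde u-v\rangle+\langle r,f\rangle+(1-t)\|r\|^2+\langle r,Mf\rangle-t\langle e,He\rangle+Z.\end{aligned}$$

Insert this in the identity

$$\|u-v\|^2-\|u+\delta-v\|^2=\|f-tr\|^2+2t\langle\xi+w,u+\delta-v\rangle$$

and discard $Z$. The result is

$$\|u-v\|^2-\|u^+-tw-v\|^2\ge2t\langle\zeta,\tilde u-v\rangle+\Theta,\tag{20}$$

where

$$\Theta=\|f\|^2+2t\langle r,Mf\rangle+t(2-t)\|r\|^2-2t^2\langle e,He\rangle.\tag{21}$$

*Third step: the step-size rule.* Since $Hw=0$, we have $\langle e,He\rangle=\langle r,He\rangle$. Thus $\|He\|^2=\alpha_2\langle r,He\rangle$, and therefore

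$$\|He\|\le\alpha_2\|r\|,\qquad\langle e,He\rangle\le\alpha_2\|r\|^2.\tag{22}$$

Also $\|f\|^2+2t\langle r,Mf\rangle\ge\|f\|^2-2t\alpha_1\|r\|\|f\|\ge-t^2\alpha_1^2\|r\|^2$. By (9),

$$\Theta\ge t\big[2-t(1+\alpha_1^2+2\alpha_2)\big]\|r\|^2\ge(2-\gamma)t\|r\|^2.$$

Taking $v=z$ and $\zeta=0$ in (20) proves (13). Lemma 1 i) gives $z+tw\in S$, and the choice $z=P_S[u]$ gives (14). ∎

Write $s_k=t_0+\dots+t_{k-1}$.

**Corollary 1.** *If $\Omega$ is a polyhedron, then the iterates of PC Algorithm 1 satisfy*

$$D(u^{k+1})^2\le\Big(1-\frac{(2-\gamma)t_{\min}}{\tau^2}\Big)D(u^k)^2\qquad\text{for all }k\ge0.$$

*Moreover, $-e(u^k)$ converges R-linearly to $w$, and the sequence $u^k-s_kw$ converges R-linearly.*

*Proof.* The first assertion follows from (14) and (6). The map $e$ is Lipschitz and equals $-w$ on $S$, so $\|e(u^k)+w\|\le(2+\|M\|)D(u^k)$. Finally, (13) gives $\|u^{k+1}-u^k-t_kw\|\le2D(u^k)$. ∎

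Section 6 shows that this corollary fails for the original rule (11). For that rule we have the following result.

**Theorem 2.** *Let $\Omega$ be a polyhedron, $u^0\in\Omega$, and $u^{k+1}=P_\Omega[u^k-t_kg(u^k)]$ with $t_k$ given by (11). Then*

$$\sup_k\|u^k-s_kw\|<\infty.\tag{23}$$

*In particular, $u^k/s_k=w+O(1/k)$. If $\Omega^*=\emptyset$, then $\|u^k\|$ grows linearly in $k$.*

*Proof.* All steps lie in $[\underline t,2]$, where $\underline t=\Delta_1/(1+\|M\|)^2$. So it suffices to prove (23). We keep the notation of (15).

*First step: iterations with bounded residual.* Suppose $\|e\|\le B$. Constants in $O(1)$ may depend on $B$, $\underline t$ and the data, but not on $u$. We claim that $\xi\in R$, that $\xi=O(1)$, and that

$$\langle a,\xi\rangle=\max_{\eta\in R}\langle a,\eta\rangle\qquad\text{for some }a=u+O(1).\tag{24}$$

Whenever $Ha=0$, we have $\langle a,g\rangle=\langle a,F(u)-Me\rangle=\langle a,F(\tilde u)\rangle$. By Lemma 1 ii), every linear function $\langle a,\cdot\rangle$ that is bounded above on $R$ therefore satisfies $\langle a,\xi\rangle\le\langle a,F(\tilde u)\rangle$. Since $R$ is closed and convex, separation gives $\xi\in R$.

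Next, $P_\Omega[\tilde u-tp]=\tilde u$. Hence $\|u^+-\tilde u\|\le\|e-t(I+M^T)e\|=O(1)$, and so $\xi=O(1)$.

Write $\Omega=\{u:Cu\ge h\}$, and let $J$ and $J^+$ be the active sets at $\tilde u$ and $u^+$. Then $p=C^T\lambda$ for some $\lambda\ge0$ supported on $J$. Consider the homogeneous system

$$Ma=C^T\hat\lambda,\quad Ca\ge0,\quad (Ca)_i=0\ \ (i\in J\cup J^+),\quad\hat\lambda\ge0,\quad\hat\lambda_i=0\ \ (i\notin J).$$

The pair $(\tilde u,\lambda)$ violates it by $O(1)$, because $M\tilde u-C^T\lambda=e-Me-q$ and $u^+-\tilde u=O(1)$. There are finitely many such systems, so Hoffman's bound gives a solution with $a=u+O(1)$.

For this solution, $\langle a,Ma\rangle=\langle Ca,\hat\lambda\rangle=0$, so $Ha=0$. Also $\langle a,\nu\rangle=0$, and hence $\langle a,\xi\rangle=\langle a,F(\tilde u)\rangle$. For any $\eta\in T(v)$, the condition $Ca\ge0$ gives

$$\langle a,\eta\rangle\le\langle a,F(v)\rangle=\langle a,F(\tilde u)\rangle-\langle\hat\lambda,C(v-\tilde u)\rangle\le\langle a,F(\tilde u)\rangle.$$

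This proves (24).

*Second step: the residuals are bounded.* Let $z=P_S[u]$, $v=z+tw$ and $d=(I+M^T)e$. Apply (16) with $\eta=-w$, noting that $\langle d,e\rangle-\langle e,He\rangle=\|e\|^2$. We obtain

$$\begin{aligned}\|u-v\|^2-\|u^+-v\|^2&\ge-2t\langle w,\tilde u-v\rangle+2t\|e\|^2+2t\langle d,u^+-u\rangle+\|u^+-u\|^2\\&\ge-2t\langle w,\tilde u-v\rangle+2t\|e\|^2-t^2\|d\|^2.\end{aligned}$$

Now $\|u-v\|^2+2t\langle w,\tilde u-v\rangle=D(u)^2-2t\langle w,e\rangle-t^2\|w\|^2$. So (11) yields

$$D(u^+)^2\le D(u)^2+t\|e\|\big(2\|w\|-(2-\Delta_2)\|e\|\big).$$

Thus $D(u^+)\le D(u)$ whenever $\|e\|\ge B:=2\|w\|/(2-\Delta_2)$.

Suppose instead that $\|e\|\le B$. Put $\zeta=\xi+w$, and take $a$ from (24). Write

$$R+w=\operatorname{conv}V_1+\operatorname{cone}V_2,\qquad V=V_1\cup V_2\ \text{finite}.$$

Then $K$ is defined by the inequalities $\langle\pi,\cdot\rangle\le0$, $\pi\in V$. The vector $\zeta$ maximizes $\langle a,\cdot\rangle$ on $R+w$, a set containing $0$. Hence $\max\{0,\langle\pi,a\rangle\}\le\langle\zeta,a\rangle$ for all $\pi\in V$. Hoffman's bound gives $\langle\zeta,a\rangle\ge c_1\operatorname{dist}(a,K)$ with a fixed $c_1>0$.

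The polyhedron $S$ is the sum of a polytope and $K$. So $z$ is within $O(1)$ of $K$, which implies $\langle\zeta,z\rangle\le O(1)$. Likewise $\operatorname{dist}(a,K)\ge D(u)-O(1)$. It follows that $\langle\zeta,u-z\rangle\ge c_1D(u)-O(1)$, and

$$D(u^+)^2\le\|u-t\zeta-z\|^2\le D(u)^2-2\underline t\,c_1D(u)+O(1).$$

In both cases, $D(u^+)\le\max\{D(u),O(1)\}$. So $D(u^k)$ is bounded. By Lemma 1 iv) and Lipschitz continuity, $e(u^k)$ is bounded too.

*Third step: the deviation is bounded.* We adapt the idea of the perceptron boundedness theorem [3]. The first step now applies to all iterations with uniform constants, and gives vectors $\zeta^k$ and $a^k$. Put $v^k=u^k-s_kw$, so that $v^{k+1}=v^k-t_k\zeta^k$ has bounded increments.

Represent $\zeta^k$ as an element of $\operatorname{conv}V_1+\operatorname{cone}V_2$. Since $\zeta^k$ is a maximizer and the maximum is nonnegative, every generator $\pi$ with a positive coefficient satisfies $\langle\pi,a^k\rangle\ge0$. Also $\langle\pi,w\rangle\le0$, because $w\in K$. Hence there is a constant $B'$ with

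$$\zeta^k\in\operatorname{cone}\{\pi\in V:\langle\pi,v^k\rangle\ge-B'\}\qquad\text{for all }k.\tag{25}$$

Suppose that $v^k$ is unbounded. Choose indices $k_j$ such that

$$\varrho_j:=\|v^{k_j}\|=\max_{k\le k_j}\|v^k\|\to\infty,\qquad v^{k_j}/\varrho_j\to\omega,$$

and let

$$U_j=\{v:\|v\|\le\varrho_j,\ \langle\omega,v\rangle\ge\langle\omega,v^{k_j}\rangle\}.$$

Uniformly for $v\in U_j$, we have $\|v/\varrho_j-\omega\|^2\le2-2\langle\omega,v^{k_j}\rangle/\varrho_j\to0$.

Let $k<k_j$ and $v^{k+1}\in U_j$. Then $v^k=\varrho_j\omega+o(\varrho_j)$, uniformly in $k$. For large $j$, every $\pi\in V$ with $\langle\pi,\omega\rangle<0$ is therefore excluded from (25). Thus $\langle\zeta^k,\omega\rangle\ge0$ and $\langle\omega,v^k\rangle\ge\langle\omega,v^{k+1}\rangle$, so $v^k\in U_j$. Backward induction from $k_j$ gives $v^0\in U_j$ for all large $j$, which is impossible. ∎

## 5. An Extension—The Scaled and Restarted Algorithm

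Replacing $(M,q)$ by $(\beta M,\beta q)$ with $\beta>0$ replaces $w$ by $\beta w$ and leaves $S$ unchanged. With $t=1$, the scaled step from $u\in\Omega$ is

$$\tilde u=P_\Omega[u-\beta F(u)],\quad e=u-\tilde u,\quad u^+=P_\Omega[u-\beta(F(u)+M^Te)],\quad f=u^+-\tilde u.\tag{26}$$

For $H=0$ this is Korpelevich's extragradient step [14]. We compute $\alpha_1,\alpha_2$ by (8), with the unscaled $M$ and $H$, and *accept* the step if

$$\beta(\alpha_1+2\alpha_2)\le\tfrac12.\tag{27}$$

As in [2], we restart from averages. The unknown drift calls for two changes. We average only the second half of each epoch, and we control the length of the epochs by differences of displacements.

**PC Algorithm 2.**

Step 0. Choose $u^0\in\Omega$ and $\beta_0\ge1/\|M\|$; for example, $\beta_0=\|v\|/\|Mv\|$ for any $v$ with $Mv\ne0$. Put $E=\beta_0\|F(u^0)\|$, $\hat u=u^0$, $\beta=\beta_0$, $N=1$ and $j=0$.

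Step 1 (one epoch). Starting from $u_0=\hat u$, generate $u_1,\dots,u_{2N}$ by (26). After each step make two tests.

(a) If (27) fails, halve $\beta$ and begin Step 1 again.

(b) Let $d=u^+-u$. Let $d'$ be the displacement of the preceding step if that step used the same pair $(N,\beta)$, and let $d'=d$ otherwise. If

$$\|f\|+\|d-d'\|\le NE\,2^{-j}\tag{28}$$

fails, double $N$, put $j=0$ and begin Step 1 again.

Step 2. Put $\hat u=\frac1N\sum_{i=N+1}^{2N}u_i$. Increase $j$ by one and return to Step 1.

Each step uses two projections and at most three matrix-vector multiplications. Two multiplications suffice for linear programs.

**Theorem 3.** *Assume that $S\neq\emptyset$ and that*

$$D(v)\le\mu\|\zeta\|\quad\text{whenever }\zeta\in T_w(v)\text{ and }D(v)\le D(u^0).\tag{29}$$

*Both assumptions hold, for some $\mu$, if $\Omega$ is a polyhedron. Let $\kappa=\max\{1,\mu\|M\|\}$. In PC Algorithm 2, $D(\hat u)$ never increases. For every $\varepsilon>0$, we have $D(\hat u)\le\varepsilon$ after*

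$$O\Big(\kappa\log\big(1+E/\varepsilon\big)+\kappa\log\big(2\kappa\beta_0\|M\|\big)\Big)\tag{30}$$

*steps, including those of abandoned epochs. The implied constant is absolute. Every later accepted step satisfies $\|d/\beta-w\|\le24\|M\|\varepsilon$.*

*Proof.* Condition (27) holds if $\beta\le1/(6\|M\|)$. Hence $\beta\ge1/(12\|M\|)$ and $\mu\le12\kappa\beta$ throughout.

*First step: one accepted step.* Put $r=e+\beta w$ and $\delta=d-\beta w=f-r$. For the scaled data, (21), (22) and (27) give

$$\Theta\ge(1-\beta\alpha_1)\|f\|^2+(1-\beta\alpha_1-2\beta\alpha_2)\|r\|^2\ge\tfrac12\|f\|^2.$$

Thus (20) yields

$$\|u^+-\beta w-z\|^2+\tfrac12\|f\|^2\le\|u-z\|^2\qquad(z\in S).\tag{31}$$

Since $\tilde u=u^+-f$ and $\frac12\|f\|^2-2\beta\langle\zeta,f\rangle\ge-2\beta^2\|\zeta\|^2$, it also yields

$$\|u-v\|^2-\|u+\delta-v\|^2\ge2\beta\langle\zeta,u^+-v\rangle-2\beta^2\|\zeta\|^2\qquad(\zeta\in T_w(v)).\tag{32}$$

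By (31) and the convexity of $D$, neither an accepted step nor a completed epoch increases $D$. Moreover,

$$\|f\|\le2D(u),\qquad\|\delta\|\le2D(u).\tag{33}$$

The second bound gives the last assertion of the theorem.

The projection that defines $u^+$ shows that

$$F(u^+)-F(u)-M^Te-d/\beta+w=Mf-2He-\delta/\beta$$

belongs to $T_w(u^+)$. By (22) and (27), we have $\beta\|Mf\|\le\frac12\|f\|$ and $2\beta\|He\|\le\frac12\|r\|\le\frac12(\|f\|+\|\delta\|)$. Hence (29) gives

$$D(u^+)\le12\kappa\,(2\|\delta\|+\|f\|).\tag{34}$$

*Second step: one epoch.* Let a completed epoch start at $u_0$ and produce the average $\bar u$. Put $D_0=D(u_0)$. We show that

$$D(\bar u)^2\le\frac{480\kappa}{N}D_0^2.\tag{35}$$

Let $z=P_S[u_0]$, $\sigma=N\beta$ and $a_i=u_i-i\beta w-z$. Then $a_{i+1}-a_i=\delta_i$, and $\langle\delta_i,w\rangle\ge0$ by (18). Inequality (31) at the point $z+i\beta w$ gives $\|a_{i+1}\|\le\|a_i\|\le D_0$. At the point $z$ itself, it gives

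$$2i\beta\langle\delta_i,w\rangle\le\|a_i\|^2-\|a_{i+1}\|^2.$$

Sum this over $N\le i<2N$ and put $\psi=a_{2N}-a_N$. We obtain

$$\|\psi\|\le2D_0,\qquad0\le2\sigma\langle\psi,w\rangle\le D_0^2.\tag{36}$$

This quadratic bound is the reason for discarding the first half of the epoch.

Let $\zeta\in T_w(v)$ and $\chi=z+\sigma w-v$. For $N\le i<2N$, add the nonnegative number $2(i-N)\beta\langle\delta_i,w\rangle$ to the left side of (32). That side becomes $\|a_i+\chi\|^2-\|a_{i+1}+\chi\|^2$. Summation gives

$$2\sigma\langle\zeta,\bar u-v\rangle-2\sigma\beta\|\zeta\|^2\le D_0^2-2\langle\psi,\chi\rangle.$$

We have $\bar u=z+\lambda w+\bar a$, where $\|\bar a\|\le D_0$ and $\lambda=(3N+1)\beta/2\in[\sigma,2\sigma]$. Thus $\chi=(\bar u-v)-\bar a-(\lambda-\sigma)w$, and (36) yields

$$2\sigma\langle\zeta,\bar u-v\rangle-2\sigma\beta\|\zeta\|^2\le6D_0^2+4D_0\|\bar u-v\|.\tag{37}$$

Put $\mu'=12\kappa\beta\ge\max\{\mu,2\beta\}$. By maximal monotonicity, we can choose $\zeta\in T_w(v)$ with $\bar u=v+\mu'\zeta$. For $z'\in S$ we have $\langle\zeta,v-z'\rangle\ge0$, so

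$$\|v-z'\|^2+\|\bar u-v\|^2\le\|\bar u-z'\|^2.$$

Hence $D(v)$ and $\|\bar u-v\|$ are both at most $D(\bar u)\le D_0$. Now (37) gives $\sigma\mu'\|\zeta\|^2\le10D_0^2$. Also (29) gives $D(\bar u)\le\|\bar u-v\|+D(v)\le2\mu'\|\zeta\|$. These two bounds prove (35).

*Third step: $N$ stays below $3840\kappa$.* By (5), $\|F(u^0)+w\|\le\|F(u^0)\|$. So (29) gives $D(u^0)\le\kappa E$.

Suppose $N\ge1920\kappa$. By (35), each completed epoch at least halves $D$. An epoch with counter $j$ therefore starts at distance at most $\kappa E2^{-j}$ from $S$. The step that defines $d'$ belongs to this epoch or to the preceding completed one, and $d-d'=\delta-\delta'$. By (33), the left side of (28) is at most $(2+2+4)\kappa E2^{-j}$. So (28) holds, and $N$ is not doubled again.

*Fourth step: short epochs cannot stall.* Let $L=\lceil96\kappa/N\rceil$. Suppose that $L$ consecutive epochs are completed with the same pair $(N,\beta)$, the first with counter $j$. Put $\epsilon_j=NE2^{-j}$. Let $u'$ and $\delta^*$ be the values of $u^+$ and $\delta$ in the first step of this block, and let $u''$ be its final average. Summing (28), we see that every step of the block satisfies

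$$\|\delta-\delta^*\|\le2N\epsilon_j\,(1+\tfrac12+\tfrac14+\cdots)=4N\epsilon_j.$$

The average of an epoch equals its starting point plus a nonnegative combination of its displacements. The first coefficient is $1$, and the coefficients sum to $(3N+1)/2$. Therefore

$$u''=u'+\sum_i\omega_id_i,\qquad\omega_i\ge0,\qquad W:=\sum_i\omega_i=\frac{L(3N+1)}2-1\ge LN,$$

where $i$ runs over all steps of the block except the first.

Let $z=P_S[u']$. Apply (31) along the half-line $\{z+\lambda w:\lambda\ge0\}\subset S$, and use convexity of the norm at each averaging. This gives $\|u''-W\beta w-z\|\le D(u')$. Hence $\|\sum_i\omega_i\delta_i\|\le2D(u')$, and

$$\|\delta^*\|\le\frac{2D(u')}{W}+4N\epsilon_j.$$

Insert this in (34), using $W\ge96\kappa$ and $\|f\|\le\epsilon_j$. We find $D(u')\le\frac12D(u')+108\kappa N\epsilon_j$. Thus

$$D(u'')\le D(u')\le216\kappa N^2E\,2^{-j}.$$

Since $N<3840\kappa$, the right side is at most $\varepsilon$ for all $j\ge j_\varepsilon$, where

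$$j_\varepsilon=O\big(\log(2\kappa)+\log(1+E/\varepsilon)\big).$$

It remains to count the steps made until $D(\hat u)\le\varepsilon$. Completed epochs with $j<j_\varepsilon$ take at most $2Nj_\varepsilon$ steps for each $N$. As $N$ runs through powers of two, their total is $O(\kappa j_\varepsilon)$.

The pair $(N,\beta)$ takes at most $1+\log_2(3840\kappa)+\log_2(12\beta_0\|M\|)$ values. For each value there are at most $L$ completed epochs with $j\ge j_\varepsilon$, and at most one abandoned epoch. These take at most $2N(L+1)=O(\kappa)$ steps. Adding the two counts proves (30). ∎

For $\Omega$ equal to the whole space and $M$ as in (2), one may take $\kappa$ to be the ratio of the largest to the smallest positive singular value of $A$. This is the quantity in the lower bound of [2]. Hence the leading order $\kappa\log(1/\varepsilon)$ is optimal among span-respecting methods for the problem class of Theorem 3.

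## 6. A Numerical Example

The following example can be computed exactly. In (1), take

$$A=(1,1,1)^T,\qquad b=(2,2,-1)^T,\qquad c=0,\qquad u^0=0.$$

Then $w_x=0$ and $w_y=(1,1,-2)^T$. Put $X=x-1$, $Y=y_1+y_2+y_3$ and $Q=3X^2+Y^2$. We have $S=\{X=Y=0\}$ and $D^2=Q/3$.

The first projection leaves its argument unchanged if $X+Y\ge-1$. In that case

$$\|e\|^2=Q+6,\qquad\|M^Te\|^2=3Q,\qquad\|e+w\|^2=Q.$$

The update is then

$$X^+=X+t(Y-3X),\qquad Y^+=Y-3t(X+Y),\qquad Q^+=(1-6t+12t^2)Q,$$

provided that this $X^+$ is at least $-1$.

### 6.1. The original PC algorithm

With $\gamma_k=1$, rule (11) gives $t=(Q+6)/(4Q+6)$. Initially $Q=3$, so $t=1/2$ and $Q^+=3$. The pair $(X,Y)$ runs through the cycle

$$(-1,0)\to(\tfrac12,\tfrac32)\to(\tfrac12,-\tfrac32)\to(-1,0),$$

on which both provisos hold. Hence $D(u^k)=1$ and $\|e(u^k)+w\|=\sqrt3$ for all $k$. The bounded sequence $u^k-s_kw$ of Theorem 2 does not converge.

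### 6.2. PC Algorithm 1

Take $\gamma=1$, $\theta=1/2$ and the trial step $t_{k-1}$. Here $f=-tM^Te$ and $\alpha_1^2=3$. The first iteration rejects $t=1$ and $t=1/2$, and accepts $t=1/4$. This gives $Q^+=Q/4$.

Once $Q\le3/4$, we have $|X+Y|\le\sqrt{4Q/3}\le1$ and $|X^+|\le1$, so the formulas remain valid. Therefore $D(u^k)=2^{-k}$ for all $k$.

## 7. Conclusion

Solvability is not needed for the contraction property of the PC method. Once the step-size formula is evaluated at $f$, the method approaches the solution set of the nearest solvable problem and computes the least perturbation that produces it. For linear programs, the nonzero blocks of this perturbation are infeasibility certificates. With restarts, the leading order of the work is the same as if the nearest solvable problem had been given in advance.

Some limitations remain. On a solvable problem, the accepted step may be shorter than the step (11), and we make no claim about practical speed. The linear rates need an error bound, which can fail for nonpolyhedral sets. Finally, Theorem 3 bounds the work needed to reach a given distance from $S$, but does not supply a test that certifies this distance when $\kappa$ is unknown.

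## References

[1] D. Applegate, M. Díaz, H. Lu and M. Lubin, Infeasibility detection with primal-dual hybrid gradient for large-scale linear programming, *SIAM J. Optim.*, **34** (2024), 459–484.

[2] D. Applegate, O. Hinder, H. Lu and M. Lubin, Faster first-order primal-dual methods for linear programming using restarts and sharpness, *Math. Program.*, **201** (2023), 133–184.

[3] H. D. Block and S. A. Levin, On the boundedness of an iterative procedure for solving a system of linear inequalities, *Proc. Amer. Math. Soc.*, **26** (1970), 229–235.

[4] X. Cai, G. Gu and B. S. He, On the $O(1/t)$ convergence rate of the projection and contraction methods for variational inequalities with Lipschitz continuous monotone operators, *Comput. Optim. Appl.*, **57** (2014), 339–363.

[5] A. Chiche and J. Ch. Gilbert, How the augmented Lagrangian algorithm can deal with an infeasible convex quadratic optimization problem, *J. Convex Anal.*, **23** (2016), 425–459.

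[10] B. S. He, Further developments in an iterative projection and contraction method for linear programming, *J. Comput. Math.*, **11** (1993), 350–364.

[11] B. S. He, Solving a class of linear projection equations, *Numer. Math.*, **68** (1994), 71–80.

[12] A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards*, **49** (1952), 263–265.

[13] E. N. Khobotov, Modification of the extra-gradient method for solving variational inequalities and certain optimization problems, *USSR Comput. Math. Math. Phys.*, **27** (1987), 120–127.

[14] G. M. Korpelevich, The extragradient method for finding saddle points and other problems, *Ekonomika i Matematicheskie Metody*, **12** (1976), 747–756.

[15] T. Liu, H. Lu and D. Ge, On finite identification in PDHG for linear programming, arXiv:2612.41255.

[16] H. Lu and B. Tang, H-PDLP: GPU-accelerated linear programming via generalized PDHG and homogeneous self-dual embedding, arXiv:2610.17695.

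[17] H. Lu and J. Yang, Restarted Halpern PDHG for linear programming, arXiv:2407.16144.

[18] A. Pazy, Asymptotic behavior of contractions in Hilbert space, *Israel J. Math.*, **9** (1971), 235–240.

[19] S. M. Robinson, Some continuity properties of polyhedral multifunctions, *Math. Programming Study*, **14** (1981), 206–214.

[20] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.
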